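# Extrapolating Randomized Trials under Unknown Interference: Sharp Bounds and an Amenability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analyses for carrying a randomized trial to a new location limit how far the distribution of a person's unmeasured traits can shift. The resulting bounds presume that these traits affect only that person. We instead let outcomes depend on the traits and treatments of others, through an unknown mechanism of unknown range on a homogeneous network. What can be learned then depends on whether the network is amenable. On amenable networks, such as spatial lattices, we find the identified set exactly. It is determined by a relative entropy budget and, for discrete covariates, is consistently estimated from a single trial by a balancing program. On every non-amenable network, such as a branching tree, an arbitrarily small shift permits the same conclusions as an arbitrarily large one. This holds even when the trial data are exactly independent and identically distributed.

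## 1 Introduction

A randomized control trial (RCT) is often used to guide policy in a place whose residents differ from the participants. Such differences can act through other people. Whether job training helps a worker depends on her own motivation, but also on the motivation of those who compete with her for jobs or refer her to employers. Moving a program to another county changes all of these people at once.

Nie, Imbens and Wager (2021) bound the effect in a new location by assuming that the density of a person's unmeasured traits changes by at most a factor $\Gamma$, and by balancing observed covariates. Their argument needs each outcome to have the same law in both locations given the person's own traits. One can restore this condition by counting the traits of $k$ neighbors as the person's own, but $\Gamma$ then becomes $\Gamma^{k+1}$. When the reach of interference is unknown, this gives no useful bound.

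We show that the shape of the network decides whether extrapolation remains possible.

- If the network has large regions with relatively small boundaries, interference of any form and range has a limited cost. The sharp bounds are determined by how regional totals fluctuate in the trial, and $\Gamma$ enters only through $\kappa=\frac{\Gamma-1}{\Gamma+1}\log\Gamma$. No exposure mapping is needed.
- If it has no such regions, a shift in the whole population can be amplified without limit while leaving the trial data unchanged. Every $\Gamma>1$ then gives the same bounds. On tree-like networks, neighborhoods of order $(\log\Gamma)^{-2}$ people already produce an interval of constant width.

### 1.1 Related Work

Our sensitivity model is that of Nie et al. (2021), which adapts Tan (2006). Without interference, sharp bounds for such models are due to Dorn and Guo (2023) for confounding and to Asiaee et al. (2026) for extrapolation. Huang (2024) and Boyarsky et al. (2026) give other sensitivity analyses for external validity. Under interference, Du et al. (2026) transport effects between networks, Ortyashov and Ghassami (2025) study the bias from ignoring interference and non-transportability, and Schröder et al. (2026) treat misspecified exposure mappings. Dependence on the traits of others is the contextual effect of Manski (1993), and our decay condition is a variant of that in Leung (2022). We know of no earlier characterization of the identified set in this setting.

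Bounds of the entropic form are familiar when a divergence budget is assumed from the start (Jin et al., 2022). Per-site versions for Gibbs fields appear in Katsoulakis et al. (2017), and Proposition 3 uses the same inequality. What is new is that these bounds are exactly sharp for a pointwise, person-level sensitivity model, and that they fail off amenable networks.

Our constructions borrow several ideas. These are the extremal binary experiment of Kairouz et al. (2015), the conversion between pairs of distributions at the rate of relative entropy (Wang and Wilde, 2019), and the minimum-label rule of Broder (1997). Theorem 9 adapts the entropy-increasing map of Ornstein and Weiss (1987); see Bowen (2018). Amenability also governs local estimation (El Alaoui and Montanari, 2019) and local coordination (Hutchcroft et al., 2026).

## 2 Extrapolating When Neighbors Matter

### 2.1 Formal Model and Assumptions

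People occupy the sites of a homogeneous network. Formally, this is the Cayley graph of an infinite group $G$ with a finite symmetric generating set, in which $i$ is linked to $is$ for each generator $s$. Let $o$ be the identity and $N_r$ the ball of radius $r$ around it.

For a finite set $B$, let $\partial_r(B)$ be the fraction of $i\in B$ with $iN_r\not\subseteq B$. Finite sets $B_n$ form a *Følner sequence* if $\partial_r(B_n)\to0$ for every $r$. The network is *amenable* if such a sequence exists. Growing cubes show that $\mathbb Z^d$ is amenable. Regular trees of degree at least three are not.

The trial takes place in Location 0 and the target is Location 1. In Location $\ell$, the covariates and unmeasured traits $(X_i,U_i)$ are i.i.d. from $P_\ell$ on a standard Borel space. There may also be an unobserved *environment* $\xi=(\xi_i)$. It is a stationary random field, independent of the people, with the same law in both locations.

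**Assumption 1 (Common mechanism).** There is a measurable $f$ with values in $[0,1]$ such that, in both locations and for each assignment $\mathbf w\in\{0,1\}^G$,
$$Y_i(\mathbf w)=f\big((X_{ij},U_{ij},\mathbf w_{ij},\xi_{ij})_{j\in G}\big),$$
where $ij$ is the product in $G$.

**Assumption 2 (Fading influence).** Changing the covariates, traits and treatments outside $N_r$ changes $f$ by at most $\omega_r(\xi)$, where $\bar\omega_r=\mathbb E\,\omega_r(\xi)\to0$.

**Assumption 3 (Overlap).** The law of $X$ under $P_1$ is absolutely continuous with respect to its law under $P_0$.

Neither $f$ nor the decay rate is known. A model has *bounded range* if $\omega_r=0$ for some $r$. It is *regular* if $f$ does not involve $\xi$, in which case we take $\omega_r$ to be constant. Regular models allow idiosyncratic noise and random local links, since both can be included in $U$.

The trial assigns independent treatments $W_i\sim\text{Bernoulli}(\pi)$ with $0<\pi<1$, and records $Y_i=Y_i(W)$. The *observed law* consists of the joint law of $(X_i,W_i,Y_i)_{i\in G}$ in Location 0 and the law of $X$ in Location 1. For $w\in\{0,1\}$, write $Y_i(w)$ for the outcome when everyone receives $w$. The estimand is
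$$\tau=\mu_1-\mu_0,\qquad \mu_w=\mathbb E_1[Y_o(w)].$$
Below, an outer $\mathbb E_1$ applied to a trial quantity averages over covariates drawn from Location 1.

**Proposition 1.** *Under Assumptions 1–3, the limit*
$$\mu_w^\circ=\lim_{r\to\infty}\mathbb E_1\,\mathbb E_0[Y_o\mid X_{N_r},\,W_{N_r}=w]$$
*exists. If $U$ given $X$ has the same law in both locations, then $\tau=\tau^\circ:=\mu_1^\circ-\mu_0^\circ$.*

Interference alone therefore does not prevent identification, on any network.

## 3 A sensitivity model for networked locations

**Assumption 4 (Person-level shift).** For all $x$ and $u$, the ratio $z(x,u)=dP_1(u\mid x)/dP_0(u\mid x)$ lies in $[\Gamma^{-1},\Gamma]$.

Let $\mathcal I(\Gamma)$ be the set of values of $\tau$ over all models that satisfy Assumptions 1–4 and generate the observed law. The space of traits may vary with the model. Put $\gamma=\log\Gamma$.

We say that the trial *looks independent* if the triples $(X_i,W_i,Y_i)$ are i.i.d. In that case, let $F_w(\cdot\mid x)$ be the distribution of $Y$ given $X=x$ and $W=w$, and let $\underline y_w(x)$ and $\bar y_w(x)$ be the endpoints of its support. The same data are generated by the regular model
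$$U_i\sim\text{Uniform}(0,1),\qquad Y_i(1)=F_1^{-1}(U_i\mid X_i),\qquad Y_i(0)=F_0^{-1}(1-U_i\mid X_i),\tag{1}$$
in which only a person's own inputs matter. No test can then detect interference.

**Theorem 2 (Dichotomy).** *Suppose the observed law is generated by a regular model.*

*(a) If the network is amenable, $\mathcal I(\Gamma)$ shrinks to the point $\tau^\circ$ as $\Gamma\downarrow1$.*

*(b) If it is not amenable, the closure of $\mathcal I(\Gamma)$ is the same for all $\Gamma>1$. If the trial also looks independent, this closure is the worst-case interval*
$$\Big[\mathbb E_1\{\underline y_1(X)-\bar y_0(X)\},\ \mathbb E_1\{\bar y_1(X)-\underline y_0(X)\}\Big].\tag{2}$$

Sections 4 and 5 compute the set in case (a). Section 6 explains case (b).

## 4 Bounds via entropy-constrained balancing

Assumption 4 limits the relative entropy of one person's traits to
$$\kappa=\frac{\Gamma-1}{\Gamma+1}\log\Gamma .$$
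Relative entropy adds over people, and no mechanism can increase it. This suggests comparing the two locations one region at a time. For a finite window $B$, define
$$\Lambda_{w,B}(t)=\frac1{|B|}\,\mathbb E_1\log\mathbb E_0\Big[\exp\Big(t\sum_{i\in B}Y_i\Big)\,\Big|\,X_B,\,W_B=w\Big],\qquad \epsilon(B)=\inf_r\{\bar\omega_r+\partial_r(B)\}.$$
The first quantity depends only on the observed law. The second measures influence entering the window from outside, and it vanishes along any Følner sequence.

**Proposition 3.** *Under Assumptions 1–4, on any network, for all finite $B$ and all real $t$,*
$$t\mu_w\le\kappa+\Lambda_{w,B}(t)+|t|\,\epsilon(B).$$

On amenable networks, these inequalities contain all the information in the data.

**Theorem 4 (Sharp bounds).** *Suppose the network is amenable and the observed law is generated by a regular model. Along every Følner sequence, $\Lambda_{w,B_n}(t)$ converges to the same limit $\Lambda_w(t)$. For $\Gamma>1$, let*
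$$\mu_w^+=\inf_{t>0}\frac{\kappa+\Lambda_w(t)}t,\qquad \mu_w^-=\sup_{t<0}\frac{\kappa+\Lambda_w(t)}t,\tag{3}$$
*and set $\tau^+=\mu_1^+-\mu_0^-$ and $\tau^-=\mu_1^--\mu_0^+$. Then*
$$(\tau^-,\tau^+)\subseteq\mathcal I(\Gamma)\subseteq[\tau^-,\tau^+].$$
*Each interior point is attained by a regular model, which has bounded range if the generating model does.*

To see why the bounds can be approached, note that $b$ typical residents of the target can form an event of probability about $e^{-\kappa b}$ in the trial. A mechanism may reserve its most extreme regional outcomes for that event. The proof builds such a mechanism while keeping it stationary and local, and while reproducing the entire joint law of the trial.

If the trial looks independent, then $\Lambda_w(t)=\mathbb E_1\log\mathbb E_0[e^{tY}\mid X,W=w]$. Even in this case, (3) is in general wider than the sharp bounds without interference.

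*Remark 1.* Suppose Assumption 4 is replaced by any restriction on the conditional law of $z$, such as a variance bound. Let $\kappa\in(0,\infty)$ be the supremum of $\mathbb E_0[z\log z]$ that it allows. The same proof shows that the identified set has endpoints $\tau^\pm$. Under unknown interference, such sensitivity models therefore differ only through $\kappa$.

For small shifts there is a simple formula. Let $\mathbb E^\circ$ draw $X$ from Location 1 and $U$ given $X$ from Location 0. In a regular model of bounded range, define the long-run variance
$$\sigma_w^2=\sum_{j\in G}\mathbb E^\circ\,\mathrm{Cov}^\circ\big(Y_o(w),Y_j(w)\mid X\big).$$
Each term is identified by conditioning on $X$ and on $W=w$ in a large ball.

**Proposition 5.** *If the generating model in Theorem 4 has bounded range, then $\tau^\pm=\tau^\circ\pm\gamma(\sigma_0+\sigma_1)+o(\gamma)$ as $\gamma\downarrow0$.*

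Without interference, the corresponding slope is $d_0+d_1$, where $d_w$ is the mean absolute deviation of $F_w(\cdot\mid X)$ about its median, averaged over target covariates. For independent-looking, roughly normal outcomes, unknown interference thus widens the interval by about 25%. For a binary outcome with probability $0.05$, the factor exceeds four.

To estimate the bounds, let $X$ take finitely many values, and suppose the trial region contains $m$ translates $gB$ of a window $B$. Keep those in which everyone received $w$. Let $X^g$ and $\bar Y^g$ be their covariate patterns and mean outcomes.

From $n_1$ target residents, estimate the probability of a pattern by $\hat P_1(x)=\prod_{j\in B}\hat P_1(x_j)$. Let $\hat r_g$ be $\hat P_1(X^g)$ divided by the number of kept windows with pattern $X^g$. We solve the convex program
$$\begin{aligned}\hat\mu_w^+=\max_{z\ge0}\ &\sum_g\hat r_gz_g\bar Y^g\\ \text{s.t. }&\sum_g\hat r_gz_g\log z_g\le\kappa|B|,\qquad \sum_g\hat r_gz_g\mathbf 1\{X^g=x\}=\hat P_1(x)\ \text{ for all }x.\end{aligned}\tag{4}$$
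Minimizing gives $\hat\mu_w^-$, and we form $\hat\tau^\pm$ as before. Relative to the program of Nie et al. (2021), windows replace people and an entropy constraint replaces the box constraint.

**Theorem 6.** *In the setting of Theorem 4, let $X$ take finitely many values. Let $B$ run through a Følner sequence with $|B|=o(\log m)$ and $|B|=o(\sqrt{n_1})$. Then $\hat\tau^\pm\to_p\tau^\pm$.*

*Remark 2.* This convergence is pointwise in the model, and we claim no rate. If a bound on $\bar\omega_r$ is known, Proposition 3 gives valid population bounds from a window of fixed size.

## 5 Shorter bounds without treatment spillovers

An analyst may believe that the traits of neighbors matter but their treatments do not. Let $\mathcal I_0(\Gamma)$ be the identified set when $Y_i(\mathbf w)$ may depend on $\mathbf w$ only through $\mathbf w_i$. The two arms must then share one entropy budget.

**Theorem 7.** *Suppose the network is amenable, the trial looks independent, and $\Gamma>1$. Let*
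$$\Psi(t)=\mathbb E_1\log\int_0^1\exp\Big(t\big\{F_1^{-1}(s\mid X)-F_0^{-1}(1-s\mid X)\big\}\Big)\,ds.$$
*The closure of $\mathcal I_0(\Gamma)$ is*
$$\Big[\sup_{t<0}\frac{\kappa+\Psi(t)}t,\ \inf_{t>0}\frac{\kappa+\Psi(t)}t\Big].$$

Independence of the observed outcomes does not make the individual effects $Y_i(1)-Y_i(0)$ independent. The proof shows that hidden dependence among them cannot raise their exponential moments above those of model (1).

## 6 Bounds under network expansion

Let $M$ be the operator that averages over neighbors. By Kesten (1959), the network is non-amenable exactly when the norm $\rho$ of $M$ on $\ell^2(G)$ is less than one. Averaging then shrinks every random fluctuation but preserves a shift common to the whole population.

Let $U_i$ be standard normal in Location 0. In Location 1, multiply its density by $\Gamma$ above its $\Gamma/(1+\Gamma)$ quantile and by $\Gamma^{-1}$ below it. This gives $U_i$ a mean $\delta>0$ and a variance of at most $\Gamma$. Consider the linear-in-means model
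$$Z=\rho^{-r}M^rU+\xi,\qquad \xi\sim N\big(0,\ I-\rho^{-2r}M^{2r}\big).\tag{5}$$
The covariance of $\xi$ is positive semidefinite and stationary, and it vanishes beyond distance $2r$. In Location 0, the $Z_i$ are exactly i.i.d. standard normal. In Location 1, they have mean $\delta\rho^{-r}$ and variance at most $\Gamma$. On a tree of degree 100, direct neighbors alone amplify the shift fivefold.

*Remark 3.* The same effect occurs on finite expanders. On a regular graph with $n$ sites, let $\rho\in(0,1)$ be the norm of $M$ on vectors summing to zero, and define $\xi$ on that subspace. In Location 0, $Z$ then has covariance $I+(\rho^{-2r}-1)\mathbf 1\mathbf 1^\top/n$. It is an i.i.d. sample plus a common constant of order $n^{-1/2}$, while its target mean is still $\delta\rho^{-r}$.

A limit on the number of relevant neighbors restores informative bounds.

**Proposition 8.** *On any network, consider a regular model satisfying Assumptions 1–4 in which $f$ depends on at most $k$ sites. With $\chi=(\Gamma-1)^2/\Gamma$,*
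$$|\tau-\tau^\circ|\le(\sigma_0+\sigma_1)\Big\{\chi+\sum_{s=2}^k\binom ks\chi^s\Big\}^{1/2}.$$

On tree-like networks this bound has the right order, and the collapse in Theorem 2 needs no environment. The next result covers all regular trees of degree at least three.

**Theorem 9.** *Suppose $G$ contains a free subgroup on two generators.*

*(a) Theorem 2(b) remains true when $\mathcal I(\Gamma)$ is defined using only regular models.*

*(b) Suppose the trial looks independent. Let $\mathcal I^{(k)}(\Gamma)$ be the identified set over the models of Proposition 8. There are absolute constants $c,C>0$ such that, for $k\ge1$ and $1<\Gamma\le2$,*
$$c\,(d_0+d_1)\min\{1,\gamma+k\gamma^2\}\le\operatorname{diam}\mathcal I^{(k)}(\Gamma)\le C\min\{1,\gamma+k\gamma^2\}.$$

For the same data on an amenable network, the diameter is at most $2\gamma$ for every $k$, by (11) below. We do not know whether part (a) extends to non-amenable groups with no free subgroup on two generators.

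## 7 A Numerical Example

Consider a trial without covariates that looks independent, with employment rates of 20% under control and 30% under treatment. The table evaluates the population bounds.

| Setting | Bounds at $\Gamma=1.2$ | $\Gamma$ beyond which zero is included |
|---|---|---|
| No interference | $[0.010,\ 0.193]$ | 1.22 |
| Lattice, traits spill over (Theorem 7) | $[-0.028,\ 0.227]$ | 1.15 |
| Lattice, traits and treatments spill over (Theorem 4) | $[-0.057,\ 0.255]$ | 1.12 |
| Tree (Theorem 2) | $[-1,\ 1]$ | 1 |

The trial data are i.i.d. with the same distribution in all four rows.

## Appendix

We use the mass transport identity several times. If $q(gi,gj)=q(i,j)$ for all $g$, then $\sum_jq(o,j)=\sum_jq(j,o)$ whenever the sums converge absolutely. This holds because $q(o,j)=q(j^{-1},o)$.

### A Proof of Propositions 1 and 3

Define a hybrid population, with expectation $\mathbb E_B$. People in $B$ come from $P_1$ and receive $w$. People outside $B$ come from $P_0$ and are randomized as in the trial. Couple the hybrid to Location 1 so that they share $\xi$ and the people in $B$. Assumption 2 gives
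$$|\mathbb E_BY_i-\mu_w|\le\bar\omega_r\quad\text{whenever }iN_r\subseteq B.\tag{6}$$
If $U$ given $X$ is not shifted, then $\mathbb E_{N_r}Y_o$ is the $r$th term in Proposition 1, so these terms converge to $\mu_w$. The observed law does not involve $P_1(u\mid x)$, so the limit exists in every model.

Given $X$, the ratio $z$ has mean one and lies in $[\Gamma^{-1},\Gamma]$. By convexity, $\mathbb E_0[z\log z\mid X]$ is largest when $z$ takes only the endpoint values, and it then equals $\kappa$. Given $X_B$, the hybrid and the trial conditioned on $W_B=w$ differ only in the law of $U_B$. Their relative entropy is therefore at most $\kappa|B|$.

Apply the Gibbs inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$ with $h=t\sum_BY_i$, and average over $X_B$. This gives
$$t\,\mathbb E_B\Big[|B|^{-1}\sum_{i\in B}Y_i\Big]\le\kappa+\Lambda_{w,B}(t).$$
By (6), the expectation on the left is within $\epsilon(B)$ of $\mu_w$. ∎

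### B Proof of Theorem 4

Fix a regular generating model. In Steps 1–5 we fix an arm $w$, omit it from the notation, and treat the upper bound. Lower bounds follow on replacing $Y$ by $1-Y$.

**Step 1: The limit, and validity.** For finite $C$, let $S_C(X_C,U_C)$ be the total outcome on $C$ when $C$ receives $w$ and all inputs outside $C$ are set to a fixed reference value. Whenever $\mathbf w=w$ on $C$, and whatever the inputs outside $C$,
$$\Big|S_C-\sum_{i\in C}Y_i(\mathbf w)\Big|\le|C|\,\epsilon(C).\tag{7}$$
Hence $\tilde\Lambda_C(t)=|C|^{-1}\mathbb E_1\log\mathbb E_0[e^{tS_C}\mid X_C]$ is within $|t|\epsilon(C)$ of $\Lambda_C(t)$.

Let $B$ run through a Følner sequence, and put $\mathcal G=\{g:gC\subseteq B\}$. A site $i\in B$ lies in at most $|C|$ of these translates, and in exactly $|C|$ if $iC^{-1}C\subseteq B$. Thus $|\mathcal G|/|B|\to1$, and (7) gives, uniformly in the inputs,
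$$\Big|S_B-\frac1{|C|}\sum_{g\in\mathcal G}S_{gC}\Big|\le|B|\{\epsilon(C)+o(1)\}.$$

Finner's (1992) inequality states that $\mathbb E\prod_gh_g^{1/c}\le\prod_g(\mathbb Eh_g)^{1/c}$ for nonnegative functions of independent variables, provided each variable enters at most $c$ of the functions. Apply it given $X_B$, with $h_g=e^{tS_{gC}}$ and $c=|C|$. We obtain
$$\limsup_B\tilde\Lambda_B(t)\le\tilde\Lambda_C(t)+|t|\,\epsilon(C).$$
Now let $C$ run through any Follner sequence. This shows that the limit $\Lambda$ exists and does not depend on the sequence. Moreover,
$$\Lambda(t)\le\tilde\Lambda_C(t)+|t|\,\epsilon(C)\quad\text{for every finite }C.\tag{8}$$

Every compatible model, regular or not, has the same $\Lambda_B$, and its own $\epsilon(B)$ tends to zero. Proposition 3 therefore gives $\mathcal I(\Gamma)\subseteq[\tau^-,\tau^+]$.

**Step 2: Tilting a finite set.** Fix $0<\kappa'<\kappa''<\kappa$ and $\eta>0$, and put $\bar t=\kappa'/\eta$. Write $\mu^+(\kappa')$ for (3) with $\kappa'$ in place of $\kappa$.

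Consider the kernel $Q_C(du\mid x)\propto e^{tS_C(x,u)}P_0(du\mid x)$, with log density $L_C$ relative to $P_0(du\mid x)$. Draw $X_C$ from Location 1 and $U_C$ from $Q_C$. Then $S_C/|C|$ has mean $\tilde\Lambda_C'(t)$, and $L_C/|C|$ has mean
$$K(t)=t\tilde\Lambda_C'(t)-\tilde\Lambda_C(t).$$
The function $K$ is continuous and nonnegative, with $K(0)=0$.

Take the smallest $t\in(0,\bar t\,]$ with $K(t)=\kappa'$, or take $t=\bar t$ if there is none. In both cases $K(t)\le\kappa'$ and $\tilde\Lambda_C'(t)\ge\{\kappa'+\tilde\Lambda_C(t)\}/t-\eta$. By (8),
$$\mathbb E\,S_C/|C|\ge\mu^+(\kappa')-\epsilon(C)-\eta,\qquad \mathbb E\,L_C\le\kappa'|C|,\qquad |L_C|\le\bar t\,|C|.\tag{9}$$
All translates of $C$ receive the same $t$.

**Step 3: A random partition.** Given a finite set $A$, give each site an independent uniform label. Attach $i$ to the site of $iA^{-1}$ with the smallest label, called its center, breaking ties by a fixed ordering of $A$. The sites with center $c$ form a *cell*, which is contained in $cA$.

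This partition is stationary, and each cell is determined by labels within a bounded distance. The sites $o$ and $s$ share a center if the smallest label in $A^{-1}\cup sA^{-1}$ falls in the intersection. Therefore
$$\mathbb P(o\text{ and }s\text{ lie in different cells})\le|A\,\triangle\,As^{-1}|/|A|.\tag{10}$$
The right side vanishes along a Følner sequence.

Choose $r$ with $\omega_r\le\eta$, and then $A$ such that the cell of $o$ contains $N_r$ with probability at least $1-\eta$. Form a second, independent partition from a set $A'$ with the same property. Call its cells *blocks*, and call their nonempty intersections with cells of the first partition *pieces*. Pieces have at most $|A|$ sites.

Let $C_o$ and $D_o$ be the piece and the block of $o$. Mass transport gives $\mathbb E\,\partial_r(C_o)=\mathbb P(N_r\not\subseteq C_o)$, so $\mathbb E\,\epsilon(C_o)\le3\eta$. As $A'$ runs through a Følner sequence with $A$ fixed, $|D_o|\to\infty$ in probability.

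**Step 4: A new model with the same observed law.** The new traits of person $i$ are the two labels, a uniform seed, and a sign $V_i$. They are independent of each other and of $X_i$. Only $V_i$ is shifted:
$$P_0(V_i=1)=\frac1{1+\Gamma},\qquad P_1(V_i=1)=\frac\Gamma{1+\Gamma}.$$
The density ratio is $z_i=\Gamma^{V_i}$, so Assumption 4 holds.

For a block $D$, define the event $\mathcal E_D=\{\prod_{i\in D}z_i\ge2e^{\kappa''|D|}\}$. Markov's inequality gives $\alpha_D:=P_0(\mathcal E_D)\le e^{-\kappa''|D|}/2$. Since $\mathbb E_1\log z_i=\kappa>\kappa''$, we have $P_1(\mathcal E_D)\to1$ as $|D|\to\infty$. (Any admissible ratio with $\mathbb E_1\log z_i>\kappa''$ works here, which gives Remark 1.)

Let $Q_D$ be the product of the kernels $Q_C$ over the pieces of $D$, with log density $L_D=\sum_CL_C$. Define $Q_D'$ by drawing from $Q_D$ and, if $L_D>\kappa''|D|$, replacing the draw by a fresh one from $P_0(\cdot\mid X_D)$. Then $Q_D'\le2e^{\kappa''|D|}P_0(\cdot\mid X_D)$, so
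$$R_D=\frac{P_0(\cdot\mid X_D)-\alpha_DQ_D'}{1-\alpha_D}$$
is a probability kernel.

Draw $\tilde U_D$ from $Q_D'$ on $\mathcal E_D$, and from $R_D$ otherwise. For this draw, use the seed at the center of $D$ and coordinates relative to that center. The new mechanism applies $f$ to $(X,\tilde U,\mathbf w)$.

The map producing $\tilde U$ commutes with translations and has bounded range. The new model is thus regular, and it has bounded range if $f$ does. In Location 0, given $X$ and the labels, the $\tilde U_D$ are independent with laws $P_0(\cdot\mid X_D)$. So the pairs $(X_i,\tilde U_i)$ are i.i.d. from $P_0$, and the observed law is unchanged.

**Step 5: The mean in Location 1.** Condition on the labels. Under target covariates and $Q_D$, the $L_C$ are independent. By (9), $L_D$ has mean at most $\kappa'|D|$ and variance at most $\bar t^{\,2}|A||D|$. By Chebyshev's inequality, the law of $(X_D,\tilde U_D)$ in Location 1 is within total variation distance
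$$P_1(\mathcal E_D^c)+\frac{\bar t^{\,2}|A|}{(\kappa''-\kappa')^2|D|}$$
of that law. For $D=D_o$, this tends to zero in probability as $A'$ grows.

Mass transport, (7) and (9) now give
$$\mathbb E_1Y_o(w)=\mathbb E_1\Big[\frac1{|C_o|}\sum_{i\in C_o}Y_i(w)\Big]\ge\mu^+(\kappa')-7\eta-o(1).$$
The function $\mu^+(\cdot)$ is finite and concave on $(0,\infty)$, hence continuous. The right side can therefore be made arbitrarily close to $\mu^+(\kappa)$.

**Step 6: Both arms, and intermediate values.** On the same partitions, construct $\tilde U^{(1)}$ to raise the mean of arm 1 and $\tilde U^{(0)}$ to lower the mean of arm 0. Use $\tilde U^{(1)}_D$ if all of $D$ is treated, and $\tilde U^{(0)}_D$ otherwise.

Given $X$, $W$ and the labels, the blocks in Location 0 are still independent with laws $P_0(\cdot\mid X_D)$. The observed law is thus unchanged, while $\tau$ is arbitrarily close to $\tau^+$.

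Now lower $P_1(V_i=1)$ continuously to $1/(1+\Gamma)$. This preserves Assumption 4 and the observed law. By Assumption 2, $\tau$ is a uniform limit of polynomials in this probability, so it moves continuously to $\tau^\circ$. The mirror construction covers the values between $\tau^-$ and $\tau^\circ$. ∎

### C Proof of Theorem 2

For (a), Hoeffding's lemma gives $\tilde\Lambda_C(t)\le t\tilde\Lambda_C'(0)+t^2|C|/8$. Together with (8), this yields
$$\mu_w^+-\mu_w^-\le\sqrt{2\kappa|C|}+2\epsilon(C)\le\gamma\sqrt{|C|}+2\epsilon(C).\tag{11}$$
Let $\gamma\downarrow0$, and then let $C$ run through a Følner sequence. Since $\tau^\circ\in\mathcal I(\Gamma)$, part (a) follows.

For (b), define a *$(\Gamma,\eta)$-signal* to be a field of signs $J_i$ with two properties:

- It is a translation-equivariant, bounded-range function of an environment and of i.i.d. traits obeying Assumption 4.
- Its signs are i.i.d. and fair in Location 0, while $P_1(J_o=-1)\le\eta$.

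**Lemma 10.** *If $(\Gamma,\eta)$-signals exist for all $\Gamma>1$ and $\eta>0$, then $\mathcal I(\Gamma')\subseteq\overline{\mathcal I(\Gamma)}$ for all $\Gamma,\Gamma'>1$. If the signals use no environment, the same holds within regular models.*

*Proof.* Take a compatible model with parameter $\Gamma'$, and choose an integer $l$ with $\alpha=2^{-l}\le1/\Gamma'$. Take $l$ independent $(\Gamma^{1/l},\eta)$-signals, independent of everything else. Their traits, together with unshifted seeds, are the new traits, and they obey Assumption 4 with parameter $\Gamma$.

If all $l$ signs at $i$ are positive, draw $\tilde U_i$ from $P_1(\cdot\mid X_i)$. Otherwise draw it from
$$\{P_0(\cdot\mid X_i)-\alpha P_1(\cdot\mid X_i)\}/(1-\alpha).$$
Apply the original mechanism, with its original environment, to $\tilde U$. Assumption 2 is preserved because the signals have bounded range.

In Location 0, the pairs $(X_i,\tilde U_i)$ are i.i.d. from $P_0$, so the observed law is unchanged. In Location 1, they can be coupled to an i.i.d. field from $P_1$ so that each site disagrees with probability at most $l\eta$. Hence $\tau$ changes by at most $2(\bar\omega_s+l\eta|N_s|)$, for every $s$. Choose $s$ large and then $\eta$ small. ∎

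On a non-amenable network, take $J_i=\operatorname{sign}(Z_i)$ from (5). Chebyshev's inequality gives $P_1(J_o=-1)\le\Gamma\rho^{2r}/\delta^2$, which tends to zero as $r\to\infty$. Lemma 10 now gives the first claim in (b).

Suppose the trial looks independent. The hybrid law of Appendix A is absolutely continuous with respect to the trial law. Taking $B=N_r$, we thus have $\underline y_w(X_o)\le Y_o\le\bar y_w(X_o)$ under the hybrid. By (6), $\mathcal I(\Gamma)$ is contained in (2).

Conversely, in model (1) with $\Gamma'\to\infty$, the target law of $U$ can concentrate near 1 or near 0. This approaches the two endpoints of (2), and mixtures give the values between them. Lemma 10 transfers these values to $\overline{\mathcal I(\Gamma)}$. ∎

### D Proof of Proposition 5

We use a bound of Féray et al. (2016, Chapter 9). A sum of $n$ variables bounded by one, with a dependency graph of degree less than $\Delta$, has $s$th cumulant at most $2^{s-1}s^{s-2}n\Delta^{s-1}$ in absolute value.

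Apply it to $\sum_BY_i(w)$ under $\mathbb E^\circ$, given $X$. Bounded range makes $\Delta$ independent of $B$. For $t$ in a fixed neighborhood of zero, the cumulant series therefore converges, and its terms beyond the second sum to $O(|B||t|^3)$. Average over $X$, use (7), and let $B$ run through a Følner sequence. This gives
$$\Lambda_w(t)=t\mu_w^\circ+t^2\sigma_w^2/2+O(|t|^3).$$
Since $\Lambda_w(t)/t$ is nondecreasing, optimizing in (3) yields $\mu_w^\pm=\mu_w^\circ\pm\sigma_w\sqrt{2\kappa}+o(\sqrt\kappa)$. Finally, $\sqrt{2\kappa}\sim\gamma$. ∎

### E Proof of Theorem 6

Write $b=|B|$, and discard covariate values with trial probability zero. By (7), replacing $b\bar Y^g$ with $S_{gB}$ changes (4) by at most $\epsilon(B)\to0$. We make this replacement.

For each $x$ and $s$, consider the indicators $\mathbf 1\{W_{gB}=w,\ X^g=x,\ S_{gB}\le s\}$. Those of disjoint windows are independent, and a window meets at most $b^2$ translates. Their average therefore has variance at most $b^2/m$. Also, $\mathbb P(W_B=w,X_B=x)\ge c^b$ for some fixed $c>0$. Since $b=o(\log m)$, every pattern occurs with probability tending to one, and we work on that event.

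Let $H_x$ be the distribution function of $S_B$ given $X_B=x$, and let $\hat H_x$ be its empirical version among kept windows. The variance bound gives $\mathbb E|\hat H_x(s)-H_x(s)|\le2bc^{-b}m^{-1/2}$.

The point $z\equiv1$ satisfies the entropy constraint strictly, so Lagrange duality gives
$$\hat\mu_w^+=\inf_{t>0}\frac{\kappa+\hat\Lambda(t)}t,\qquad \hat\Lambda(t)=\frac1b\sum_x\hat P_1(x)\log\int e^{ts}\,d\hat H_x(s).$$

Fix $\bar t>\kappa$. For $0\le t\le\bar t$, integration by parts bounds $|\int e^{ts}d(\hat H_x-H_x)|$ by $\bar te^{\bar tb}\int_0^b|\hat H_x-H_x|$. Both exponential moments are at least one, so their logarithms obey the same bound. The estimated and true pattern laws are $O_p(b/\sqrt{n_1})$ apart in total variation. Hence $\sup_{0\le t\le\bar t}|\hat\Lambda(t)-\tilde\Lambda_B(t)|\to_p0$.

Both $\hat\Lambda(t)/t$ and $\tilde\Lambda_B(t)/t$ are nondecreasing with values in $[0,1]$. Restricting either infimum to $[\kappa,\bar t\,]$ thus changes it by at most $\kappa/\bar t$. As $\bar t$ is arbitrary,
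$$\hat\mu_w^+-\inf_{t>0}\{\kappa+\tilde\Lambda_B(t)\}/t\to_p0.$$
The last infimum tends to $\mu_w^+$. Pointwise convergence of $\tilde\Lambda_B$ bounds its limit superior, and (8) bounds its limit inferior. The lower bounds are symmetric. ∎

### F Proof of Theorem 7

Fix a compatible model without treatment spillovers, and put $\Delta_i=Y_i(1)-Y_i(0)$. Fix $t$, and condition on $X_B=x$ in Location 0. By randomization, for every $\mathbf w\in\{0,1\}^B$ the variables $Y_i(\mathbf w_i)$, $i\in B$, are independent with laws $F_{\mathbf w_i}(\cdot\mid x_i)$.

The function $e^{t(y_1-y_0)}$ is the product of an increasing function and a decreasing one. By the rearrangement inequality, its largest mean over couplings of $F_1(\cdot\mid x_i)$ and $F_0(\cdot\mid x_i)$ is the integral in the definition of $\Psi$. Call that integral $m_i$.

Kantorovich duality (Villani, 2009, Theorem 5.10) gives, for each $\eta>0$, bounded functions $a_i$ and $b_i$ such that
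$$e^{t(y_1-y_0)}\le a_i(y_1)+b_i(y_0),\qquad \int a_i\,dF_1+\int b_i\,dF_0\le m_i+\eta.$$
Multiply these pointwise inequalities over $i\in B$ and expand. Each term involves exactly one potential outcome per person, so its expectation factors. Therefore
$$\mathbb E_0\big[e^{t\sum_B\Delta_i}\mid X_B=x\big]\le\prod_{i\in B}\Big(\int a_i\,dF_1+\int b_i\,dF_0\Big)\le\prod_{i\in B}(m_i+\eta).$$
Let $\eta\downarrow0$. The hybrid argument of Appendix A, applied to $\Delta_i$, gives $t\tau\le\kappa+\Psi(t)+2|t|\epsilon(B)$. Letting $B$ run through a Følner sequence proves validity.

For sharpness, apply Steps 2–5 of Appendix B to model (1), with $(1+\Delta_i)/2$ as the outcome. The resulting $\tilde U$ does not depend on treatments, so no treatment spillovers arise. It approaches the upper endpoint, and using $(1-\Delta_i)/2$ approaches the lower one. Intermediate values follow as in Step 6. ∎

### G Proof of Proposition 8

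Let $f$ depend on the sites in $N$, with $|N|\le k$. Work under $\mathbb E^\circ$. Given $X$, write the Hoeffding decomposition in the independent traits as $Y_i(w)=\sum_{T\subseteq iN}Y_{i,T}$. For nonempty $T$, put
$$h_T=\sum_iY_{i,T},\qquad \psi_T=\prod_{j\in T}\{z(X_j,U_j)-1\}.$$
The conditional variance of $z$ is at most $\chi$, so $\mathbb E^\circ\psi_T^2\le\chi^{|T|}$.

Expanding $\prod_{j\in N}z(X_j,U_j)$ and using orthogonality gives the first equality in each line below:
$$\mu_w-\mu_w^\circ=\sum_{T\ne\emptyset}\mathbb E^\circ[Y_{o,T}\psi_T]=\sum_{T\ni o}\frac{\mathbb E^\circ[h_T\psi_T]}{|T|},$$
$$\sigma_w^2=\sum_{T\ne\emptyset}\mathbb E^\circ[Y_{o,T}h_T]=\sum_{T\ni o}\frac{\mathbb E^\circ[h_T^2]}{|T|}.$$
The second equalities are mass transport, in which the term indexed by $(i,T)$ is sent from $i$ in equal parts to the members of $T$.

Only sets contained in a translate of $N$ contribute. Among those containing $o$, one has size one and at most $k\binom{k-1}{s-1}=s\binom ks$ have size $s$. The Cauchy–Schwarz inequality gives the bound for each arm, and adding the two proves the claim. ∎

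### H Proof of Theorem 9

Let $a$ and $b$ generate a free subgroup. Form two independent partitions as in Step 3 of Appendix B, from the sets $\{a^0,\dots,a^{m-1}\}$ and $\{b^0,\dots,b^{m-1}\}$.

Give each person two independent signs $V_i$ and $V_i'$. They are fair in Location 0 and have mean $\theta=1-\Gamma^{-1/2}$ in Location 1, so Assumption 4 holds. Assign to each $a$-cell the majority of its $V_i$, and to each $b$-cell the majority of its $V_i'$. In a cell of even size, first drop the last member along the cell's direction. Let $J_i$ be the product of the signs of the two cells containing $i$. Then $J_o$ depends on at most $8m$ sites and uses no environment.

Regard cells as vertices, and each person as an edge joining her two cells. This graph is a forest, because a cycle would give a nontrivial reduced word in $a$ and $b$ equal to the identity. Every finite nonempty set $T$ of people therefore meets some cell in exactly one person. In Location 0, the cell signs are independent and fair given the labels, so $\mathbb E_0\prod_{i\in T}J_i=0$. Hence the $J_i$ are i.i.d. fair signs.

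By (10), the site $a^n$ lies outside the $a$-cell of $o$ with probability at most $2|n|/m$, and likewise for $b$. Both cell sizes thus tend to infinity in probability as $m\to\infty$, and $P_1(J_o=-1)\to0$. Lemma 10 and the last two paragraphs of Appendix C prove (a).

For (b), apply Markov's inequality to the number of $0\le n<m/8$ with $a^n$ outside the cell of $o$. It shows that this cell has at least $m/16$ members with probability at least $1/2$.

For odd $n$, the mean of the majority of $n$ signs with mean $\theta$ has derivative
$$n\binom{n-1}{(n-1)/2}\Big(\frac{1-\theta^2}4\Big)^{(n-1)/2}$$
in $\theta$. This is at least $c\sqrt n$ for $\theta\le n^{-1/2}$, so the mean is at least $c\min\{1,\theta\sqrt n\}$. The two cell signs are independent, and $\theta\ge c\gamma$ for $\Gamma\le2$. Hence $\mathbb E_1J_o\ge c\min\{1,m\gamma^2\}$, where the absolute constant $c$ may change from one use to the next.

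In model (1), draw $U_i$ uniformly from $(1/2,1)$ if $J_i=1$, and from $(0,1/2)$ otherwise. The observed law is unchanged, and
$$\tau-\tau^\circ=(d_0+d_1)\,\mathbb E_1J_o .$$
For $k\ge8$, take $m=\lfloor k/8\rfloor$. For any $k$, we may instead let $J_i$ be a single fair sign with target mean $1-\Gamma^{-1}\ge c\gamma$. Since $\tau^\circ\in\mathcal I^{(k)}(\Gamma)$, the better of these two choices gives the lower bound.

For the upper bound, a trial that looks independent has $\sigma_w^2=\mathbb E_1\mathrm{Var}_0(Y\mid X,W=w)\le1/4$. If $k\chi\le1$, Proposition 8 gives $|\tau-\tau^\circ|\le\sqrt\chi+k\chi$. Otherwise we use $|\tau|\le1$. Since $\chi\le2\gamma^2$ for $\Gamma\le2$, the claim follows. ∎
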